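# A Sharp Threshold for Scalarizing Lexicographic Low-Rank Matrix Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2026) give two algorithms for low-rank matrix bandits with $m$ prioritized objectives and trade-off parameter $w$. One merges the objectives into a weighted sum, and its regret bound contains a factor of order $(1+w)^m$. The other keeps all $m$ objectives, and its factor is polynomial in $m$ when $w\le 1$. We determine how many fixed weighted sums are needed to avoid the exponential factor. For $0<w\le1$, the answer is

$$(1-o(1))\,\frac{m}{\ell},\qquad \ell=\Big\lfloor\frac{1+w}{2w}\Big\rfloor ,$$

a step function of $w$ with jumps at $1/3,1/5,1/7,\dots$. With $s$ sums and deficit $D=(m-\ell s)_+$, a factor $O(m(1+w)^D)$ is attainable. For every choice of weights and every learner, a factor $\exp(\Omega(D^{3/2}/m))$ is unavoidable. The lower bound improves to $\exp(\Omega(D))$ when $\ell+1$ is a prime power, which covers all $w>1/9$. In particular, for $w>1/3$, only $\Theta(\log m)$ of the $m$ reward dimensions can be removed. For a single score, the factor $(1+w)^m$ is optimal, even for nonlinear index rules that see the full reward vector.

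## 1 Introduction

In a lexicographic bandit, each action returns several rewards that are ranked by priority. A common way to handle them is scalarization: the reward vector is replaced by one or a few weighted sums. This reduces the number of models to fit and the amount of feedback to store.

Xue et al. (2026) compare the two extremes for generalized low-rank matrix bandits. Scalar-LowGLM ranks arms by one weighted sum. Its regret bound is $\widetilde O(W^{\rm sca}(d_1+d_2)r\sqrt T)$, where $W^{\rm sca}=((1+w)^m-1)/w$. Lexi-LowGLM filters arms one objective at a time. It replaces $W^{\rm sca}$ by $\sqrt m\,(1+w+\dots+w^{i-1})$ for objective $i$, which is at most $m^{3/2}$ when $w\le1$.

Both results are upper bounds, and in their experiments the scalarized method has the smaller regret on the lower-priority objectives. One might therefore hope that better weights, or a few more sums, would close the gap. This leads to the question:

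> *How many scalarizations are needed to learn $m$ prioritized objectives with regret polynomial in $m$?*

We answer it for all $0<w\le1$. Our contributions are the following.

- **Single scalarization.** No choice of weights improves $W^{\rm sca}$ by more than a constant depending on $w$. The same holds for any rule that scores each arm by its own reward history.
- **Block scalarization.** Merging groups of $\ell$ consecutive objectives keeps the regret polynomial in $m$, so $\lceil m/\ell\rceil$ sums suffice.
- **Matching threshold.** With $(1-\varepsilon)m/\ell$ sums, the regret factor is superpolynomial for all real weights and all learners. This holds already for rank-one $2\times2$ matrices.

## 2 Related Work

**Lexicographic Bandits.** Early models are due to Tekin and Turgay (2018) and Hüyük and Tekin (2021). Xue et al. (2025, 2026) give elimination algorithms under the trade-off assumption used here. The latter paper also proves the upper bound for one scalarization. To our knowledge, neither a matching lower bound nor any result for $1<s<m$ scalarizations was known.

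**Reward Dimension Reduction.** Sherali (1982) studies weights that reproduce the optimum of a lexicographic program. Skalse and Abate (2023) and Shakerinava et al. (2025) identify preferences that scalar rewards cannot express. Closest to our model, Park and Sung (2025) compress rewards by a matrix and show that positive entries preserve Pareto optimality. These results concern representation. In our setting one sum already represents the optimal arm, and the obstacle is statistical.

**Combinatorial Tools.** One of our lower-bound proofs adapts the necklace-splitting argument of Alon (1987), adding test functions as in the constraint method (see Blagojević and Ziegler, 2017). The other uses a rank bound for perturbed identity matrices, in the spirit of Alon (2009). It relies on the partition argument of Lovász (1966), which is related to the paving of nonnegative matrices (Berman et al., 1988). The analysis of index rules borrows the running minimum of the index from Weber (1992).

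## 3 Preliminaries

**Notations.** We write $e_i$ and $E_{ij}$ for standard basis vectors and matrices, $\mathbf 1$ for the all-ones vector, and $\odot$ for the entrywise product. Vector inequalities are entrywise. Throughout, $m,d_1,d_2\ge2$, $s\ge1$ and $0<w\le1$. The integer $\ell=\lfloor(1+w)/(2w)\rfloor$ is characterized by

$$(2\ell-1)w\le1<(2\ell+1)w. \tag{1}$$

The *deficit* of $s$ scalarizations is $D=\max\{m-\ell s,0\}$.

**Learning Model.** In round $t\in[T]$, the learner plays an arm $X_t\in\mathcal X\subseteq\mathbb R^{d_1\times d_2}$. The reward $y_t\in\mathbb R^m$ has conditional mean $\mu(X_t)$, whose $i$-th entry is $\mu_i(\langle X_t,\Theta_i^*\rangle)$ for a link function $\mu_i$.

**Lexicographic Preference and Regret.** Let $X_*$ maximize $\mu(X)$ in lexicographic order. The regret $R_i(T)$ is the $i$-th entry of $\sum_{t\le T}(\mu(X_*)-\mu(X_t))$. Define the nonconvex cone

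$$\mathcal C=\Big\{u\in\mathbb R^m:\ u_1\ge0,\ \ u_i\ge-w\max_{j<i}u_j\ \text{ for } i\ge2\Big\}.$$

We group the six assumptions of Xue et al. (2026) into three.

**Assumption 1 (Regularity).** Each $\Theta_i^*$ has rank at most $r$ and Frobenius norm at most $S$. Arms have Frobenius norm at most $1$. The links are continuously differentiable, with derivatives between two positive constants. Mean rewards are bounded by $U$ and noise entries by $R$.

**Assumption 2 (Trade-off).** $\mu(X_*)-\mu(X)\in\mathcal C$ for every $X\in\mathcal X$.

**Assumption 3 (Exploration).** Some distribution on $\mathcal X$ has pairwise independent rows or columns, and entrywise score functions with second moments at most $M$.

An instance is *normalized* if it satisfies Assumptions 1–3 with identity links and $S=U=R=1$.

We use three immediate properties of $\mathcal C$:

- It is closed under increasing any entries.
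- Every $u\in\mathcal C$ has $\|u\|_\infty=\max_iu_i$.
- The first nonzero entry of $u\in\mathcal C$ is positive. Hence an arm whose gap vectors all lie in $\mathcal C$ is lexicographically optimal.

**Scalarized Learners.** Fix $A\in\mathbb R^{s\times m}$. An *$A$-learner* is any randomized algorithm that sees $y_t$ during the first $T_1\ge0$ rounds and only $Ay_t$ afterwards. The first $T_1$ rounds allow for a subspace-estimation stage. The matrix $A$ may depend on $m,w,T$ and $\mathcal X$, but it is fixed before the rewards are chosen. The learner may combine its $s$ scores in any nonlinear or adaptive way.

Our lower bounds are expressed through

$$\Phi(G)=\min\Big\{G\sqrt T,\ \frac{T}{\sqrt{1+mT_1}}\Big\}.$$

If $T_1=O(\sqrt T)$, as in Xue et al. (2026), then $\Phi(G)=G\sqrt T$ for large $T$.

An *index rule* sees full reward vectors. It applies one measurable function $I$, which may depend on $T$, to each arm's own sequence of observed rewards. It plays the arm of largest value and breaks ties toward the smaller label.

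**Auxiliary Tool.** We use the following Borsuk–Ulam theorem of Özaydin and Volovikov (Volovikov, 1996; see Blagojević and Ziegler, 2017, Section 3).

**Fact 1.** *Let $\mathbb G$ be an elementary abelian group of prime-power order $n$. Let $k\ge2$ and $N=(n-1)k$, and let $\mathbb G$ act on the join $\mathbb G^{*(N+1)}$ by translation. Suppose that continuous maps $f_a:\mathbb G^{*(N+1)}\to\mathbb R^k$, $a\in\mathbb G$, satisfy $f_{a+g}(g\cdot z)=f_a(z)$. Then all $f_a$ agree at some point.*

## 4 Algorithm and Lower Bounds

### 4.1 A Single Scalarization

**Theorem 1.** *Let $\Gamma=(1+w)^{m-1}$.*

*(a) For every $A\in\mathbb R^{1\times m}$, every $T$ and every $A$-learner, some normalized rank-one instance has $\max_i\mathbb E R_i(T)\ge\Phi(\Gamma)/320$.*

*(b) For every $T\ge\Gamma^4/w^2$ and every index rule, some two-armed instance has $\max_i\mathbb ER_i(T)\ge\Gamma\sqrt T/256$. This instance has rank one and identity links, and satisfies Assumptions 1–2 with $S=U=R=1$.*

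**Remark 1.** Since $\Gamma\ge wW^{\rm sca}/2$, the factor $W^{\rm sca}$ has the optimal order in $m$ for a single score. With identity links and a common ridge design matrix, the selection rule of Scalar-LowGLM is an $A$-learner with $s=1$. Its implementation uses objective-specific design matrices, so Theorem 1 concerns the scalarization principle rather than that particular implementation.

### 4.2 Block Scalarization

Assume $s\le\lceil m/\ell\rceil$, since further rows can be left unused. Split $[m]$ into $s-1$ consecutive blocks of length $\ell$ and a final block, whose length is at most $\ell+D$. For $b<s$, row $b$ of $A$ averages block $b$. Row $s$ is the probability vector on the final block with entries proportional to $(1+w)^{m-j}$.

Let $p=d_1d_2$ and $\beta=R\sqrt{p\log(1+T)+2\log(s/\delta)}+S$.

**Algorithm 1.** In each round $t$:

1. Set $V_t=I+\sum_{\tau<t}\operatorname{vec}(X_\tau)\operatorname{vec}(X_\tau)^\top$. Compute the ridge prediction $\hat v_t(X)\in\mathbb R^s$ of $A\mu(X)$ and the width $c_t(X)=\beta\|\operatorname{vec}X\|_{V_t^{-1}}$.
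2. Call $X$ a *candidate* if, for each arm $X'$, some $u'\in\mathcal C$ satisfies
$$\|Au'-(\hat v_t(X)-\hat v_t(X'))\|_\infty\le c_t(X)+c_t(X').$$
3. Play a candidate whose width is at least half the supremum over candidates. If there is no candidate, play any arm.

**Theorem 2.** *Suppose that Assumptions 1–2 hold with identity links. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $i\in[m]$,*

$$R_i(T)=\widetilde O\big(w^{-1}m\,(1+w)^D\,d_1d_2\sqrt T\big).$$

**Remark 2.** Our subject is the dependence on $m$ and $s$. We have not optimized the dimension factor or the running time. The proof works with any valid confidence widths for the $s$ scores.

### 4.3 The Matching Lower Bound

**Theorem 3.** *There is a constant $c=c(w)>0$ with the following property. Let*

$$\Lambda=\begin{cases}D&\text{if $\ell+1$ is a prime power},\\ D^{3/2}/m&\text{otherwise}.\end{cases}$$

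*For every $A\in\mathbb R^{s\times m}$, every $T$ and every $A$-learner, some normalized rank-one instance has*

$$\max_{i\in[m]}\mathbb ER_i(T)\ge c\,\Phi\big(e^{c\Lambda}\big).$$

Fix $w,d_1,d_2$ and take $T_1=0$. Say that $s=s(m)$ scalarizations *suffice* if, for all $m$ and $T$, some $A$-learner with $s$ rows has $\max_i\mathbb ER_i(T)\le(m\log 3T)^{O(1)}\sqrt T$ on all normalized instances.

**Corollary 1.** *If $D=O(\log m)$, then $s$ scalarizations suffice. If they suffice, then $D=O((m\log m)^{2/3})$, so $s\ge(1-o(1))m/\ell$. When $\ell+1$ is a prime power, they suffice if and only if $s\ge m/\ell-O(\log m)$.*

**Proof.** Sufficiency is Theorem 2 with $\delta=1/(2T)$. For necessity, apply Theorem 3 with $T=\lceil e^{2c\Lambda}\rceil$. Since $\log T=O(m)$, we get $e^{c\Lambda}\le m^{O(1)}$, that is, $\Lambda=O(\log m)$. ∎

**Remark 3.** The jumps can be seen in a single block. Two instances with opposite optimal arms and gap vectors $u,u'\in\mathcal C$ are hard to distinguish when $A(u+u')$ is small. If both vectors have reached size $1$, then on the next $n$ objectives $u+u'$ can have one entry $1-w$ and $n-1$ entries $-2w$. These sum to $1-(2n-1)w$. Once this is negative, averaging the block lets the gaps grow unseen. Theorem 3 shows that overlapping blocks and signed weights cannot move this threshold.

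## 5 Conclusion and Future Work

The two algorithms of Xue et al. (2026) lie on opposite sides of a sharp threshold. The exponential factor for one scalarization is necessary, and a polynomial factor becomes possible at $(1-o(1))m/\ell$ scalarizations.

Two questions remain. When $\ell+1$ is not a prime power, we locate the threshold but do not prove that the exponent below it is linear in $D$. Also, the lower bounds for $A$-learners assume a fixed row space. They do not cover weights drawn secretly at random or learned from data.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- N. Alon (1987). Splitting necklaces. *Adv. Math.* 63.
- N. Alon (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18.
- K. Berman, H. Halpern, V. Kaftal, G. Weiss (1988). Matrix norm inequalities and the relative Dixmier property. *Integral Equations Operator Theory* 11.
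- P. Blagojević, G. Ziegler (2017). Beyond the Borsuk–Ulam theorem: the topological Tverberg story. arXiv:1605.07321.
- A. Hüyük, C. Tekin (2021). Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Mach. Learn.* 110.
- L. Lovász (1966). On decomposition of graphs. *Studia Sci. Math. Hungar.* 1.
- G. Park, Y. Sung (2025). Reward dimension reduction for scalable multi-objective reinforcement learning. *ICLR*. arXiv:2502.20957.
- M. Shakerinava, S. Ravanbakhsh, A. Oberman (2025). Beyond scalar rewards: an axiomatic framework for lexicographic MDPs. arXiv:2505.12049.
- H. Sherali (1982). Equivalent weights for lexicographic multi-objective programs: characterizations and computations. *European J. Oper. Res.* 11.
- J. Skalse, A. Abate (2023). On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. *UAI*. arXiv:2401.14811.
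- C. Tekin, E. Turgay (2018). Multi-objective contextual multi-armed bandit with a dominant objective. arXiv:1708.05655.
- A. Volovikov (1996). On a topological generalization of the Tverberg theorem. *Math. Notes* 59.
- R. Weber (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2.
- B. Xue, Y. Wan, Z. Lu, Q. Zhang (2025). Beyond the lower bound: bridging regret minimization and best arm identification in lexicographic bandits. arXiv:2511.05802.
- B. Xue, J. Cheng, H. Jing, H. Li, S. Qiu (2026). Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324.

## A Proof of Theorem 1

**Proof roadmap.** We first reduce regret lower bounds to finding two large vectors in $\mathcal C$ whose sum is almost invisible to $A$. We then write $e_1/\Gamma$ as a convex combination of unit vectors in $\mathcal C$. This identity gives both parts of the theorem.

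**Step 1: From gap vectors to regret.** In all hard instances, the noise entries are independent with density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$.

We use the Hellinger distance $\|\sqrt{f_1}-\sqrt{f_2}\|_2$, which bounds total variation from above. Since $\|(\sqrt f)'\|_2=\pi/2$, shifting the noise vector by $v$ moves its law by at most $\frac\pi2\|v\|_2$. Bounds on squared distances that hold uniformly over histories add across rounds, because the corresponding lower bounds on Hellinger affinities multiply.

**Lemma 1.** *Let $G>0$. Suppose that $u,u'\in\mathcal C$ have $\ell_\infty$-norms in $[G,5G]$ and satisfy $A(u+u')=Ae_1$. Then every $A$-learner has $\max_i\mathbb ER_i(T)\ge\Phi(G)/160$ on some normalized rank-one instance.*

**Proof.** Put

$$\epsilon=\frac1{40}\min\Big\{\frac1{\sqrt T},\ \frac1{G\sqrt{1+mT_1}}\Big\}.$$

The arms are $E_{11}$, $E_{12}$ and the box $[-p^{-1/2},0]^{d_1\times d_2}$. Independent rescaled copies of $f$ on the box give Assumption 3 with $M=4\pi^2p$.

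Let $\Theta_i^*=\alpha_iE_{11}+\frac12E_{12}$. Instance I has $\alpha=\frac12\mathbf 1+\epsilon u$, and instance II has $\alpha=\frac12\mathbf 1-\epsilon u'$. In both, $\alpha_i\in[3/8,5/8]$, so $\Theta_i^*$ has rank one and its singular value lies in $[1/2,1]$.

Box arms have nonpositive means. They therefore trail both other arms by at least $3/8\ge\epsilon G$ on every objective. In instance I, $E_{11}$ leads $E_{12}$ by $\epsilon u$. In instance II, $E_{12}$ leads $E_{11}$ by $\epsilon u'$. Hence both instances are normalized, with optimal arms $E_{11}$ and $E_{12}$ respectively.

At an arm $X$, the two mean vectors differ by $X_{11}\epsilon(u+u')$, whose Euclidean norm is at most $10\epsilon G\sqrt m$. After applying $A$, this shift has the same effect as the shift $X_{11}\epsilon e_1$. So the squared Hellinger distance between the two transcripts is at most

$$\frac{\pi^2}{4}\big(100\,mT_1\epsilon^2G^2+T\epsilon^2\big)\le\frac{\pi^2}{4}\cdot\frac{101}{1600}<\frac14 .$$

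Their total variation distance is thus at most $1/2$.

Let $N$ count the plays of $E_{11}$. In instance I, the objective maximizing $u_i$ has regret at least $\epsilon G(T-N)$. In instance II, the objective maximizing $u'_i$ has regret at least $\epsilon GN$. The two expectations sum to at least $\epsilon GT/2$. One of them is therefore at least $\epsilon GT/4=\Phi(G)/160$. ∎

**Step 2: One weighted sum.** Let $g^j=e_j-w\sum_{i>j}e_i$. Then $g^j\in\mathcal C$ and $\|g^j\|_\infty=1$. Put $\nu_1=1$ and $\nu_j=w(1+w)^{j-2}$ for $j\ge2$. Since $\nu_i=w\sum_{j<i}\nu_j$ for $i\ge2$,

$$\sum_j\nu_jg^j=e_1,\qquad\sum_j\nu_j=\Gamma. \tag{2}$$

Let $A$ have one row. By (2), the number $Ae_1/\Gamma$ is an average of the numbers $Ag^j$. The set $\{v\in\mathcal C:\|v\|_\infty=1\}$ is connected, since it contains the segment from each of its points to $\mathbf 1$. It therefore contains a vector $v$ with $Av=Ae_1/\Gamma$. Lemma 1 with $u=u'=\Gamma v/2$ proves part (a).

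**Step 3: Index rules.** Let $n=\lceil T/2\rceil$ and $\epsilon=\Gamma/(16\sqrt T)$. For an arm with mean $\mu$ and successive rewards $Y_1,Y_2,\dots$, define

$$Z(\mu)=\min_{0\le k<n}I(Y_1,\dots,Y_k).$$

Let $z(\mu)$ be the smallest median of $Z(\mu)$.

Split each number $\nu_j/w\ge1$ into pieces $\alpha\in[1,2]$. Starting from $\frac12\mathbf 1$, take one step for each piece:

$$\mu\ \longrightarrow\ \mu'=\mu+\epsilon\alpha g^j\ \longrightarrow\ \mu''=\mu'-\epsilon\alpha e_1/\Gamma .$$

By (2), the walk returns to its start. Since $\epsilon\Gamma/w\le1/16$ and $2\epsilon/\Gamma\le1/8$, all its points lie in $[5/16,11/16]^m$.

Each step defines an instance with $\Theta_i^*=\mu_iE_{11}+\mu_i'E_{12}$. Arm 1 is $E_{11}$, with mean $\mu$. Arm 2 is $E_{12}$, with mean $\mu'$, and is optimal. The variables $Z(\mu)$ and $Z(\mu')$ of these two arms are independent.

Suppose that a step has $\Pr(Z(\mu)\ge Z(\mu'))<1/8$. By independence, $\Pr(Z(\mu')\le z(\mu))<1/4$. The laws of $Z(\mu')$ and $Z(\mu'')$ are within total variation $\sqrt n\cdot\frac\pi2\cdot\frac{2\epsilon}{\Gamma}<\frac14$. Thus $\Pr(Z(\mu'')\le z(\mu))<1/2$, which gives $z(\mu'')>z(\mu)$.

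The median cannot increase at every step of a closed walk. So some step has $\Pr(Z(\mu)\ge Z(\mu'))\ge1/8$.

On that event, let arm 2 attain its minimum after $k<n$ plays. It is not played a $(k+1)$-th time until arm 1 has been played $n$ times. Arm 1 therefore receives at least $\min\{n,T-k\}=n$ plays. Each costs at least $\epsilon$ on objective $j$, so

$$\mathbb ER_j(T)\ge\epsilon n/8\ge\Gamma\sqrt T/256.$$

This proves part (b). ∎

## B Proof of Theorem 2

**Proof roadmap.** We show that the block matrix cannot hide a large pair of gap vectors. We then apply this to the optimal arm and the played arm.

**Step 1: Stability of block scalarization.**

**Lemma 2.** *For the matrix of Section 4.2 and all $u,u'\in\mathcal C$,*

$$\|u\|_\infty\le\kappa\|A(u+u')\|_\infty,\qquad\kappa=14\,m(1+w)^D/w .$$

**Proof.** Let $\theta=\|A(u+u')\|_\infty$. Let $H_b$ be the largest entry of $u$ or $u'$ in the first $b$ blocks, with $H_0=0$.

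Fix $b<s$ and $v\in\{u,u'\}$, and let $z$ be the largest entry of $v$ in block $b$.

- If $z>H_{b-1}$, every entry in the block is at least $-wz$. The block sum is then at least $(1-(\ell-1)w)z\ge0$.
- Otherwise, the block sum is at least $-\ell wH_{b-1}$.

Adding the block sums of $u$ and $u'$, we find that either $H_b=H_{b-1}$ or

$$(1-(\ell-1)w)H_b\le\ell\theta+\ell wH_{b-1}.$$

By (1), $1-(\ell-1)w\ge\max\{\ell w,1/2\}$. Hence $H_b\le H_{b-1}+2\ell\theta$, and $H:=H_{s-1}\le2m\theta$.

Restrict $u$ and $u'$ to the final block and add $H$ to every entry. The resulting vectors $\tilde u,\tilde u'$ lie in the cone $\mathcal C$ of that dimension. Lemma 5 of Xue et al. (2026) states that a vector $v$ in the $n$-dimensional cone satisfies

$$\max_jv_j\le\sum_j(1+w)^{n-j}v_j.$$

On the final block these weights have sum $\Sigma\le(1+w)^{\ell+D}/w\le e(1+w)^D/w$. Applying the inequality to both vectors gives

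$$\max_j\tilde u_j+\max_j\tilde u'_j\le\Sigma(\theta+2H)\le5m\Sigma\theta\le\kappa\theta .$$

Both maxima are nonnegative and $H\le\kappa\theta$, so the lemma follows. ∎

**Step 2: Regret accumulation.** Each row of $A$ is a probability vector. Each score is therefore a linear reward with parameter norm at most $S$ and noise bounded by $R$.

By Theorem 2 of Abbasi-Yadkori et al. (2011) and a union bound, with probability at least $1-\delta$,

$$\|\hat v_t(X)-A\mu(X)\|_\infty\le c_t(X)\quad\text{for all }t\le T\text{ and }X\in\mathcal X.$$

Their Lemma 11 gives $\sum_tc_t(X_t)\le\beta\sqrt{2Tp\log(1+T)}$.

On this event $X_*$ is always a candidate, so $c_t(X_*)\le2c_t(X_t)$. Let $u=\mu(X_*)-\mu(X_t)$. Let $u'$ be the vector in the candidate condition for $X=X_t$ and $X'=X_*$. Then

$$\|A(u+u')\|_\infty\le2c_t(X_t)+2c_t(X_*)\le6c_t(X_t).$$

Lemma 2 now gives $R_i(T)\le6\kappa\beta\sqrt{2Tp\log(1+T)}$ for every $i$. ∎

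## C Proof of Theorem 3

**Proof roadmap.** We define a *ladder*, a kernel vector of $A$ whose large positive entries allow its scale to grow geometrically. Step 1 turns a ladder into a pair for Lemma 1. Step 2 builds a ladder by necklace splitting in the prime-power case. Steps 3 and 4 build one for every $\ell$.

By (1), we can fix $\eta\in(0,1/8]$, depending only on $w$, such that

$$h=(1-4\eta)\ell\qquad\text{and}\qquad\gamma=\sqrt{(2h+1)w}$$

satisfy $\gamma>1$. Inequality (1) also gives $\gamma^2\le3$ and $(h+1)w\le2$.

**Step 1: From ladders to gap vectors.** Let $P,x\in\mathbb R^m$ with $1\le P_1\le\dots\le P_m$. Call $j$ a *rung* if $x_j\ge h$. The pair $(P,x)$ is a *ladder of height $P_m$* if:

- **(L1)** $x\ge-\mathbf 1$ and $A(P\odot x)=0$;
- **(L2)** whenever $P_i>\gamma$, some rung $j<i$ satisfies $P_i\le\gamma P_j$.

The pair $(\mathbf 1,0)$ is always a ladder of height $1$.

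**Lemma 3.** *A ladder yields vectors $u,u'$ satisfying the hypotheses of Lemma 1 with $G\ge P_m/12$.*

**Proof.** Let $\sigma\in\mathbb R^m$ alternate between $+1$ and $-1$ along the rungs and vanish elsewhere. Define

$$u^\pm=wP\odot\big(x\pm(h+1)\sigma\big)+6e_1 .$$

Then $u_i^\pm\ge-wP_i$ for all $i$. At a rung $j$ with $\sigma_j=\pm1$, the vector of matching sign has $u_j^\pm\ge(2h+1)wP_j=\gamma^2P_j$. Also, (L2) forces $P_1\le\gamma$, so $u_1^\pm\ge6-\gamma\ge\gamma^2$.

We claim that $\max_{j<i}u_j^\pm\ge P_i$ for all $i\ge2$. If $P_i\le\gamma^2$, take $j=1$. Otherwise, two applications of (L2) give two rungs $j<i$ with $P_j\ge P_i/\gamma^2$. Since $P$ is nondecreasing, the last two rungs before $i$ also have this property. They have opposite signs, which proves the claim for both vectors.

It follows that $u^\pm\in\mathcal C$ and $\|u^\pm\|_\infty\ge P_m$. Moreover,

$$\|u^+-u^-\|_\infty\le4P_m,\qquad A(u^++u^-)=12Ae_1.$$

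Take $u=u^+/12$ and $u'=u^-/12$, and let $G$ be the smaller of their norms. ∎

**Step 2: Ladders by necklace splitting.**

**Lemma 4.** *Let $n\ge\ell+1$ be a prime power, and suppose that $q=\lfloor(m-(n-1)s)/(n+1)\rfloor\ge1$. Then $A$ has a ladder of height $\gamma^{q/2}$.*

**Proof.** Put $N=(n-1)(s+q)$, so that $m-N\ge2q$. Let $\mathbb G$ be as in Fact 1.

A point $\sum_{v=0}^Nt_va_v$ of the join cuts $[0,m]$ into consecutive intervals of lengths $mt_v$ and gives interval $v$ to the owner $a_v\in\mathbb G$. Let $\xi_{a,i}$ be the length of the part of $[i-1,i]$ owned by $a$. These lengths are continuous functions on the join, and $\sum_a\xi_{a,i}=1$. Define

$$x_{a,i}=n\xi_{a,i}-1,\qquad\phi_{a,i}=\frac{(x_{a,i}-h)_+}{n-1-h},$$

$$F_i=\sum_{j\le i}\sum_a\phi_{a,j},\qquad P_i=\gamma^{\min\{F_i,\,2q\}/4}.$$

We have $0\le\phi_{a,i}\le\xi_{a,i}$, so the increments of $F$ lie in $[0,1]$. At least $m-N$ unit intervals have a single owner, and each contributes $1$ to $F_m$. Hence $F_m\ge2q$ and $P_m=\gamma^{q/2}$.

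For $t\in[q]$, let $\psi_t(z)=(1-|z-2t+1|)_+$, which is positive exactly on $(2t-2,2t)$. Set

$$f_a=\Big(A(P\odot\xi_a),\ \Big(\sum_i\psi_t(F_i)\,\phi_{a,i}\Big)_{t\in[q]}\Big)\in\mathbb R^{s+q}.$$

Both $F$ and $P$ are unchanged when the owners are permuted. So Fact 1 applies and gives a point where all $f_a$ agree. Fix any owner $a$. We show that $(P,x_a)$ is a ladder.

The $n$ vectors $A(P\odot\xi_a)$ are equal and sum to $AP$. Thus $A(P\odot x_a)=0$. Since $x_a\ge-\mathbf 1$, (L1) holds.

For $t\in[q]$, the first index $i$ with $F_i>2t-2$ has $F_i\le2t-1$ and $\sum_{a'}\phi_{a',i}>0$. So the $t$-th test coordinate is positive for some owner, and hence for all owners. In particular, $x_a$ has a rung $j$ with $2t-2<F_j<2t$.

Now suppose that $P_i>\gamma$, so that $z=\min\{F_i,2q\}>4$. Take the rung $j$ for $t=\lfloor z/2\rfloor$. It satisfies $z-4<F_j<z\le F_i$. Therefore $j<i$ and $P_i\le\gamma P_j$, which is (L2). ∎

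**Step 3: One rung of small Euclidean norm.**

**Lemma 5.** *Let $d>0$, and let $K\subseteq\mathbb R^n$ be a subspace of codimension at most $n/\ell-d$. Put $h_0=(1-2\eta)\ell$. Then some $z\in K$ and $j\in[n]$ satisfy*

$$z\ge-\mathbf 1,\qquad z_j=h_0,\qquad\|z\|_2^2\le\frac{\ell^2n}{\eta^3d}.$$

**Proof.** Let $\lambda=\eta^3d/(h_0n)$. For each $j$, let $z^j$ maximize $z_j-\frac\lambda2\|z\|_2^2$ over $\{z\in K:z\ge-\mathbf 1\}$. The optimality conditions give a vector $b^j\ge0$, supported where $z^j=-1$, such that

$$e_j+b^j-\lambda z^j\in K^\perp. \tag{3}$$

Taking the inner product with $z^j$ gives

$$z^j_j=\|b^j\|_1+\lambda\|z^j\|_2^2. \tag{4}$$

In particular $z^j_j\ge0$, so $b^j_j=0$.

If $z^j_j\ge h_0$ for some $j$, take $z=(h_0/z^j_j)z^j$. By (4), $\|z\|_2^2\le h_0/\lambda$, which proves the lemma.

Suppose instead that $z^j_j<h_0$ for all $j$. Let $B$ and $Y$ be the matrices with rows $b^j$ and $\lambda z^j$. By (4), the rows of $B$ have sums below $h_0$, and the rows of $Y$ have squared norms below $\lambda h_0$. By (3),

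$$(I+B)v=Yv\quad\text{for all }v\in K. \tag{5}$$

Put $\rho=(1-\eta)\ell$ and $\pi^\top=\mathbf 1^\top\sum_{t\ge0}(B/\rho)^t$. The series converges because $h_0<\rho$, and

$$\pi\ge\mathbf 1,\qquad\sum_j\pi_j\le n/\eta,\qquad\pi^\top B\le\rho\,\pi^\top.$$

The symmetric weights $\omega_{ij}=\pi_iB_{ij}+\pi_jB_{ji}$ therefore satisfy $\omega_{jj}=0$ and $\sum_i\omega_{ij}\le2\rho\pi_j$.

Partition $[n]$ into $\ell$ classes so as to minimize the total weight inside classes. Each index then has at most a $1/\ell$ fraction of its weight inside its own class, since otherwise moving it would lower the total. The largest class $J$ satisfies

$$|J|\ge n/\ell,\qquad\sum_{i\in J}\omega_{ij}\le2(1-\eta)\pi_j\quad\text{for } j\in J.$$

Use the inner product $\langle v,v'\rangle_\pi=\sum_j\pi_jv_jv'_j$. For $v$ supported on $J$,

$$\langle v,Bv\rangle_\pi=\frac12\sum_{i,j\in J}\omega_{ij}v_iv_j\ge-\frac12\sum_{j\in J}v_j^2\sum_{i\in J}\omega_{ij}\ge-(1-\eta)\|v\|_\pi^2 .$$

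The vectors of $K$ supported on $J$ form a subspace of dimension at least $d$. On this subspace, (5) gives $\langle v,Yv\rangle_\pi\ge\eta\|v\|_\pi^2$, and hence $\|Yv\|_\pi\ge\eta\|v\|_\pi$.

So the squared Hilbert–Schmidt norm of $Y$ in this inner product is at least $\eta^2d$. But it equals

$$\sum_{i,j}\frac{\pi_j}{\pi_i}Y_{ji}^2<\lambda h_0\,\frac n\eta=\eta^2d,$$

a contradiction. ∎

**Step 4: Ladders for every $\ell$.**

**Lemma 6.** *The matrix $A$ has a ladder of height $\gamma^q$, where $q=\big\lfloor\sqrt{\eta^5D^3/(128\,\ell^3m^2)}\big\rfloor$.*

**Proof.** Assume $q\ge1$. Since $D\le m$, we have $D\ge128\ell^3q^2$. In particular, $D\ge4\ell$ and $D\ge4q$. Put

$$L=\Big\lfloor\frac D{4q}\Big\rfloor\ge\frac D{8q},\qquad C=\frac{4\ell^3m}{\eta^3D}.$$

We maintain a vector $x$ and integer levels $0\le k_1\le\dots\le k_m$, with $P_i=\gamma^{k_i}$. Initially $x=0$ and all levels are $0$. After $N$ steps, we require (L1) and the following two conditions:

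- **(i)** every $i$ with $k_i\ge1$ has a rung $j<i$ with $k_j\ge k_i-1$;
- **(ii)** $\|x\|_2^2\le NC$ and $\sum_ik_i\ge NL$.

Condition (i) implies (L2). We show that another step is possible whenever $k_m<q$.

*Choosing a direction.* By (ii), $N\le mq/L\le8mq^2/D$. The number of indices with $|x_i|>\eta$ is therefore at most

$$\frac{NC}{\eta^2}\le\frac{32\,\ell^3m^2q^2}{\eta^5D^2}\le\frac D4 .$$

Freeze these indices. They include all rungs, since $h>\eta$. Also freeze the last $L$ indices of each level, or the whole level if it is shorter. This freezes at most $qL\le D/4$ more, so $n\ge m-D/2$ indices remain.

Let $K$ consist of the vectors $z$ supported on the remaining indices with $A(P\odot z)=0$ and $z\perp x$. Its codimension in $\mathbb R^n$ is at most

$$s+1=\frac{m-D+\ell}{\ell}\le\frac n\ell-\frac D{4\ell}.$$

Lemma 5 gives $z\in K$ and an unfrozen index $j$ with $z\ge-\mathbf 1$, $z_j=h_0$ and $\|z\|_2^2\le C$.

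*Adding a rung.* Replace $x$ by $x+(1-\eta)z$. Unfrozen entries were at least $-\eta$, so (L1) persists. By orthogonality, $\|x\|_2^2$ grows by at most $C$. Old rungs are unchanged. The index $j$ becomes a rung, because

$$x_j\ge(1-\eta)(1-2\eta)\ell-\eta\ge h.$$

*Raising the levels.* For every $i>j$ with $k_i=k_j$, increase $k_i$ by one and divide $x_i$ by $\gamma$. This preserves $P\odot x$, the bound $x\ge-\mathbf 1$ and the order of the levels. It does not increase $\|x\|_2$. At least $L$ indices are raised, because $j$ was not frozen. Hence (L1) and (ii) hold after $N+1$ steps.

To check (i), consider three cases.

- An index $i\le j$ keeps its old rung, which lies before $j$ and was not changed.
- An index $i>j$ that is now at level $k_j+1$ can use the new rung $j$.
- An index at level at least $k_j+2$ keeps its old rung, which had level at least $k_j+1$ and was not changed.

Each step increases $\sum_ik_i$ and raises $k_m$ by at most one. The process therefore reaches $k_m=q$. ∎

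**Step 5: Completion of the proof.** If $\ell+1$ is a prime power, apply Lemma 4 with $n=\ell+1$, or use the trivial ladder if $D<\ell+2$. This gives height at least $\gamma^{(D/(\ell+2)-1)/2}$. Otherwise, apply Lemma 6.

In both cases the height is at least $c'e^{c'\Lambda}$ for some $c'=c'(w)>0$. Lemma 3 turns the ladder into a pair with $G\ge c'e^{c'\Lambda}/12$. Lemma 1 then gives $\max_i\mathbb ER_i(T)\ge c\,\Phi(e^{c\Lambda})$ for a suitable $c=c(w)>0$. ∎
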